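# Optimizing the Weight in Perov Contractions: Entropy, Perfect Foresight, and Optimal Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted supremum norm Perov approach solves an unbounded Markov dynamic program when a matrix built from a weight function has spectral radius below one. This paper asks how small that radius can be when the weight is chosen freely and may depend on the last $k$ shocks. I consider additive programs driven by a finite irreducible chain that admit some weight and can always reach a nonzero reward. The best radius is given by an entropy formula. It is at least the growth rate of discounted rewards under perfect foresight, and it converges to that rate under a uniformity condition on initial states. It exceeds the best Banach modulus by a factor of at most the spectral radius of the transition graph, and this factor is sharp. For optimal savings with aperiodic shocks, positive income and returns, and increasing concave utility bounded below, I determine exactly when there is no gap. In all other cases, apart from one borderline case, the gap has exact order $k^{-3/2}q^k$ for an explicit $q<1$.

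**Keywords:** Dynamic programming, entropy, optimal savings, perfect foresight, Perov contraction, weighted supremum norm.

## 1 Introduction

Since Lippman [9] and Wessels [18], dynamic programs with unbounded rewards have been solved by dividing the value function by a weight function $\kappa$ that dominates the reward. Toda [16] combines this device with the fixed point theorem of Perov [13]. Suppose that an exogenous state $z$ follows a finite Markov chain $P$, the discount factor is $\beta(z,z')$, and the endogenous state moves from $x$ to $x'=g(x,z,z',a)$ under the action $a$. He shows that the Bellman operator is a Perov contraction if the matrix

$$
B_\kappa(z,z')=P(z,z')\beta(z,z')\sup_{x,a}\frac{\kappa(x',z')}{\kappa(x,z)} \tag{1.1}
$$

has spectral radius $\rho(B_\kappa)<1$. He also shows that this condition is almost necessary in a savings problem with power utility and no income.

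The weight, however, is not part of the model. When $\rho(B_\kappa)\ge1$, one may try another weight, or add lagged shocks to the exogenous state and let the weight depend on them. It is therefore natural to ask which programs the theorem can solve after all such attempts. For Banach contractions, the corresponding question is well understood [12, 17]: the best modulus is the growth rate $\lambda$ of the largest expected discounted absolute reward. To my knowledge, the question has not been studied for (1.1).

This paper computes $\rho_k$, the infimum of $\rho(B_\kappa)$ over all weights that depend on $x$ and the last $k$ shocks. I assume that $P$ is irreducible, $\beta>0$, some weight has a finite matrix, and a nonzero reward can be reached from every state. Theorem 3.4 states that

$$
\log\rho_k=\max_{(\nu,\gamma)}\left\{h_k(\nu)+\mathrm E_\nu\log(P\beta)+\gamma\right\}.
$$

Here $h_k(\nu)$ is the conditional entropy of a shock given the previous $k$ shocks. The maximum is over the closed convex hull of pairs such that rewards can grow at exponential rate $\gamma$ along shock sequences with frequencies $\nu$. Theorem 3.5 adds that

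$$
\lambda\le\lambda^F\le\rho_k\le\rho(A)\lambda,
$$

where $\lambda^F$ is the growth rate for an agent who knows all future shocks and $A$ is the adjacency matrix of the chain. The factor $\rho(A)$ is sharp for every chain. If growth from finitely many initial states controls growth from all of them, then $\rho_k\downarrow\lambda^F$. In that case the Perov condition holds for some weight and some $k$ if and only if $\lambda^F<1$. It thus tests the perfect-foresight problem, and it can fail for every weight in an ordinary portfolio problem that is a Banach contraction.

I then return to the savings problem of [16], with positive income and returns and aperiodic shocks. Here $\lambda=\lambda^F$. Nevertheless, $\rho_k>\lambda$ for every $k$ when utility has a positive growth exponent and the asset gains value over some cycle of shocks and loses value over another. In all other cases $\rho_1=\lambda$. Theorem 4.2 shows that a positive gap has exact order $k^{-3/2}q^k$, provided that two explicit spectral radii differ. With power utility, this order is achieved by weights that value wealth at the asset's highest level over the last $k$ dates.

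## 2 Spectral radius and entropy

This section fixes notation and records two standard formulas. Let $\mathsf Z$ be a finite set, $P$ an irreducible stochastic matrix on $\mathsf Z$, and $\beta(z,z')>0$. Put $Q(z,z')=P(z,z')\beta(z,z')$. Let $A(z,z')=1$ if $Q(z,z')>0$ and $A(z,z')=0$ otherwise.

A *path* of length $n\ge0$ is a sequence $\omega=(z_0,\dots,z_n)$ with
$$Q(\omega):=\prod_{t=1}^nQ(z_{t-1},z_t)>0.$$
We use the same product notation for other matrices, and write $\mathsf W_n$ for the set of paths of length $n$. A *cycle* is a path with $n\ge1$ and $z_n=z_0$. Its $n$ *rotations* are obtained by extending it periodically and starting at dates $0,\dots,n-1$.

For $k\ge1$ and $L:\mathsf W_k\to\mathbb R$, define
$$L[\omega]=\sum_{t=k}^nL(z_{t-k},\dots,z_t),$$
which is zero if $n<k$. If $\omega$ is a cycle of length $n$, let $L^\circ[\omega]$ be the sum of $L$ over $n$ consecutive windows of its periodic extension. Then $|L[\omega]-L^\circ[\omega]|\le k\max|L|$.

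Each $(z_0,\dots,z_k)\in\mathsf W_k$ can be viewed as an edge from $\eta=(z_0,\dots,z_{k-1})$ to $\eta'=(z_1,\dots,z_k)$. Define a matrix indexed by $\mathsf W_{k-1}$ by
$$Q_L(\eta,\eta')=Q(z_{k-1},z_k)e^{L(z_0,\dots,z_k)}$$
on edges and zero elsewhere. This matrix is irreducible, and the Gelfand formula gives

$$
\rho(Q_L)=\lim_{n\to\infty}\Big(\sum_{\omega\in\mathsf W_n}Q(\omega)e^{L[\omega]}\Big)^{1/n}. \tag{2.1}
$$

Let $\mathcal M$ be the set of stationary probability laws on infinite paths. It is convex and weakly compact. For $\nu\in\mathcal M$, put
$$h_k(\nu)=-\mathrm E_\nu\log\nu(z_k\mid z_0,\dots,z_{k-1}),\qquad J_k(\nu)=h_k(\nu)+\mathrm E_\nu\log Q(z_0,z_1).$$
By the usual properties of conditional entropy, $J_k$ is continuous and concave, and depends only on the marginal $\bar\nu\in\mathbb R^{\mathsf W_k}$ of $\nu$. As $k\to\infty$, it decreases to a bounded function $J_\infty$.

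**Lemma 2.1.** *For every $L:\mathsf W_k\to\mathbb R$, we have $\log\rho(Q_L)=\max_{\nu\in\mathcal M}\{J_k(\nu)+\mathrm E_\nu L\}$.*

*Proof.* Let $\zeta$ be a positive right Perron vector of $Q_L$. The matrix $\hat P(\eta,\eta')=Q_L(\eta,\eta')\zeta(\eta')/(\rho(Q_L)\zeta(\eta))$ is stochastic. By stationarity and Jensen's inequality,
$$J_k(\nu)+\mathrm E_\nu L-\log\rho(Q_L)=\mathrm E_\nu\log\frac{\hat P(\eta,\eta')}{\nu(z_k\mid\eta)}\le0.$$
Equality holds for the stationary chain generated by $\hat P$. ∎

Paths $\omega^j$ of lengths $n_j\to\infty$ *have frequencies* $\nu$ if $L[\omega^j]/n_j\to\mathrm E_\nu L$ for all $k$ and all $L:\mathsf W_k\to\mathbb R$. By a diagonal argument, any sequence of paths whose lengths diverge has a subsequence with frequencies in $\mathcal M$.

## 3 Optimal weights in Markov dynamic programming

### 3.1 Weights and growth rates

We use the additive Markov dynamic programs of [16]. The state is $(x,z)\in\mathsf X\times\mathsf Z$, where $\mathsf X$ is an arbitrary nonempty set, and $\Gamma(x,z)\neq\emptyset$ is the set of feasible actions. With reward $r$ and law of motion $g$, the Bellman operator is
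$$(Tv)(x,z)=\sup_{a\in\Gamma(x,z)}\Big\{r(x,z,a)+\sum_{z'}Q(z,z')v(g(x,z,z',a),z')\Big\}.$$
Let $D$ be the same operator with $r=0$, and let $m(x,z)=\sup_{a\in\Gamma(x,z)}|r(x,z,a)|$.

A *weight of order $k$* is a function $\kappa:\mathsf X\times\mathsf W_{k-1}\to(0,\infty)$ such that $m(x,z_{k-1})/\kappa(x,z_0,\dots,z_{k-1})$ is bounded and
$$\Lambda_\kappa(z_0,\dots,z_k):=\sup_{x}\sup_{a\in\Gamma(x,z_{k-1})}\frac{\kappa(g(x,z_{k-1},z_k,a),z_1,\dots,z_k)}{\kappa(x,z_0,\dots,z_{k-1})}$$
is finite on $\mathsf W_k$. Set $B_\kappa=Q_{\log\Lambda_\kappa}$. This is the matrix (1.1) for the equivalent program whose exogenous state is the history $\eta\in\mathsf W_{k-1}$. In that program, $T$ acts on the functions $v$ with $\|v\|_\kappa:=\sup|v|/\kappa<\infty$, which carry the vector-valued metric
$$d_\eta(v_1,v_2)=\sup_x\frac{|v_1(x,\eta)-v_2(x,\eta)|}{\kappa(x,\eta)}.$$
We call $T$ a *Perov contraction for $\kappa$* if $d(Tv_1,Tv_2)\le Bd(v_1,v_2)$ for all $v_1,v_2$ and some matrix $B\ge0$ with $\rho(B)<1$. Our object of study is
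$$\rho_k:=\inf\{\rho(B_\kappa):\kappa\text{ is a weight of order }k\}.$$

A *trajectory* along $\omega=(z_0,\dots,z_n)$ is a sequence $x_0,\dots,x_n$ with $x_t=g(x_{t-1},z_{t-1},z_t,a_{t-1})$ for some feasible actions. Let $M(x,\omega)$ be the supremum of $m(x_n,z_n)$ over trajectories along $\omega$ with $x_0=x$. The following assumption is maintained throughout this section.

**Assumption 1.** (a) A weight of order one exists. (b) For every $(x,z)$, there is a path $\omega$ starting at $z$ with $M(x,\omega)>0$.

Part (a) gives a bound $M(x,\omega)\le C_xe^{\bar\gamma n}$ for $\omega\in\mathsf W_n$, with $\bar\gamma$ independent of $x$. Define
$$\lambda=\sup_{x,z}\limsup_{n\to\infty}\big((D^nm)(x,z)\big)^{1/n},\qquad \lambda^F=\sup_x\limsup_{n\to\infty}\Big(\sum_{\omega\in\mathsf W_n}Q(\omega)M(x,\omega)\Big)^{1/n}.$$
Both are growth rates of the largest expected discounted absolute reward at date $n$. In $\lambda$, actions depend on current and past shocks. In $\lambda^F$, they may depend on the whole path.

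The next proposition explains why $\rho_k$ and $\lambda$ are the right quantities to compare. Part (ii) is essentially known; see [17] and [12, Lemma 3.6].

**Proposition 3.1.** *Under Assumption 1, the following hold.*

1. *(i) $T$ is a Perov contraction for a weight $\kappa$ if and only if $\rho(B_\kappa)<1$. Hence it is a Perov contraction for some weight of order $k$ if and only if $\rho_k<1$.*
2. *(ii) The infimum of the Lipschitz constant of $T$ in $\|\cdot\|_\kappa$, over weights of order one, equals $\lambda$.*

*Proof.* (i) Sufficiency is the main theorem of [16]. For necessity, let $B$ be a coefficient matrix and fix $\eta'$ and $\tau>0$. Let $v=\tau\kappa$ on $\mathsf X\times\{\eta'\}$ and $v=0$ elsewhere. Then
$$\tau B_\kappa(\eta,\eta')-2\sup(m/\kappa)\le d_\eta(Tv,T0)\le\tau B(\eta,\eta').$$
Letting $\tau\to\infty$ gives $B_\kappa\le B$, so $\rho(B_\kappa)<1$.

(ii) The Lipschitz constant equals $\sup D\kappa/\kappa$. The upper bound follows from $|Tv_1-Tv_2|\le D|v_1-v_2|$, and the lower bound from comparing $T(\tau\kappa)$ with $T0$ as above. If $D\kappa\le\tau\kappa$, then $D^nm\le C\tau^n\kappa$, so $\lambda\le\tau$.

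Conversely, for $\tau>\lambda$ let $\kappa=\sum_{n\ge0}\tau^{-n}D^nm$. This function is finite, dominates $m$, and is positive by Assumption 1(b). Subadditivity of $D$ gives $D\kappa\le\tau\kappa$. Keeping one term of the sum in $D\kappa$ shows that

$$
B_\kappa\le\tau A, \tag{3.1}
$$

so $\kappa$ is a weight. ∎

### 3.2 The best Perov coefficient

We first replace weights with finite-dimensional objects.

**Definition 3.2.** A function $L:\mathsf W_k\to\mathbb R$ is a *majorant* if, for each $x$, the quantity $M(x,\omega)e^{-L[\omega]}$ is bounded over all paths $\omega$. A pair $(\nu,\gamma)\in\mathcal M\times\mathbb R$ is *attainable* if there are $x\in\mathsf X$ and paths $\omega^j$, of lengths $n_j\to\infty$ and with frequencies $\nu$, such that $M(x,\omega^j)\ge e^{\gamma n_j}$. The closed convex hull of the attainable pairs is denoted by $\mathcal K$.

The proof of the following lemma adapts the Rota–Strang construction of a norm [14].

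**Lemma 3.3.** *We have $\rho_k=\inf\{\rho(Q_L):L:\mathsf W_k\to\mathbb R\text{ is a majorant}\}$.*

*Proof.* If $\eta\in\mathsf W_{k-1}$ ends where $\omega$ begins, write $\eta\omega$ for the joined path. Note that $|L[\eta\omega]-L[\omega]|\le k\max|L|$.

Let $\kappa$ be a weight and $L=\log\Lambda_\kappa$. Iterating the definition of $\Lambda_\kappa$ gives $M(x,\omega)\le C\kappa(x,\eta)e^{L[\eta\omega]}$. There are finitely many $\eta$, so $L$ is a majorant.

Conversely, let $L$ be a majorant and set
$$\kappa(x,\eta)=\sup_\omega M(x,\omega)e^{-L[\eta\omega]},$$
where $\omega$ ranges over paths that begin where $\eta$ ends. This function is finite, and it is positive by Assumption 1(b). The path of length zero gives $\kappa\ge m$.

Take an edge $(z_0,\dots,z_k)$ from $\eta$ to $\eta'$ and a feasible $x'=g(x,z_{k-1},z_k,a)$. If $\omega'$ starts at $z_k$ and $\omega=(z_{k-1},\omega')$, then
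$$M(x',\omega')\le M(x,\omega),\qquad L[\eta\omega]=L(z_0,\dots,z_k)+L[\eta'\omega'].$$
Hence $\Lambda_\kappa\le e^L$, so $\kappa$ is a weight with $B_\kappa\le Q_L$. ∎

By (2.1), regarding a majorant on $\mathsf W_k$ as one on $\mathsf W_{k+1}$ leaves its spectral radius unchanged. Thus $\rho_k$ decreases to a limit $\rho_\infty$. We can now state the general formula.

**Theorem 3.4.** *Under Assumption 1, for $k=1,2,\dots,\infty$,*

$$
\log\rho_k=\max_{(\nu,\gamma)\in\mathcal K}\{J_k(\nu)+\gamma\}, \tag{3.2}
$$

*where the right side is $-\infty$ if $\mathcal K$ is empty.*

*Proof.* Let $k<\infty$. If $L$ is a majorant, then $\gamma\le\mathrm E_\nu L$ for every attainable pair, and hence on $\mathcal K$. Lemmas 2.1 and 3.3 give the inequality $\ge$ in (3.2).

For the reverse inequality, we use a partial converse:

$$
\text{if }\delta>0\text{ and }\gamma\le\mathrm E_\nu L-\delta\text{ on }\mathcal K,\text{ then }L\text{ is a majorant}. \tag{3.3}
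$$

Suppose instead that $M(x,\omega^j)e^{-L[\omega^j]}\to\infty$ for some $x$. The lengths diverge because $M$ is finite, so we may assume that the paths have frequencies $\nu$. Then $(\nu,\mathrm E_\nu L-\delta/2)$ is attainable, a contradiction.

If $\mathcal K$ is empty, (3.3) makes every $L$ a majorant, and $\rho_k=0$. Otherwise the maximum in (3.2) exists, because $\mathcal M$ is compact and $\gamma\le\bar\gamma$ on $\mathcal K$. Take any $c$ above this maximum and consider
$$\mathcal U=\{(\bar\nu-\bar\mu,s):(\nu,\gamma)\in\mathcal K,\ \mu\in\mathcal M,\ s\le\gamma+J_k(\mu)\}\subset\mathbb R^{\mathsf W_k}\times\mathbb R.$$
This set is convex because $J_k$ is concave. It is closed because $\mathcal M$ is compact, $J_k$ is continuous, and $\gamma$ stays bounded along a convergent sequence in $\mathcal U$. It does not contain $(0,c)$, since $\bar\mu=\bar\nu$ implies $J_k(\mu)=J_k(\nu)$.

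Strict separation yields $\ell\in\mathbb R^{\mathsf W_k}$, $\tau\in\mathbb R$, and $\delta>0$ such that
$$\tau s-\mathrm E_\nu\ell+\mathrm E_\mu\ell\le\tau c-\delta\quad\text{on }\mathcal U.$$
Letting $s\to-\infty$ shows that $\tau\ge0$. Since $s$ is bounded above on $\mathcal U$, we can increase $\tau$ slightly at the cost of reducing $\delta$. After rescaling, we may therefore take $\tau=1$. Setting $s=\gamma+J_k(\mu)$ and maximizing over $\mu$, Lemma 2.1 gives
$$\gamma-\mathrm E_\nu\ell+\log\rho(Q_\ell)\le c-\delta\quad\text{on }\mathcal K.$$
By (3.3), $L=\ell+c-\log\rho(Q_\ell)$ is a majorant, and $\rho(Q_L)=e^c$. This proves (3.2) for finite $k$.

Finally, if $\mathcal K\ne\emptyset$, the sets $\{(\nu,\gamma)\in\mathcal K:J_k(\nu)+\gamma\ge\log\rho_\infty\}$ are nonempty, compact, and decreasing in $k$. A common point satisfies $J_\infty(\nu)+\gamma\ge\log\rho_\infty$. The opposite inequality holds on all of $\mathcal K$ because $J_\infty\le J_k$. ∎

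To identify $\rho_\infty$ with the perfect-foresight rate, we need some uniformity over initial states.

**Assumption 2.** There are a weight $\kappa_0$ of order one, a finite set $\mathsf X_0\subset\mathsf X$, and a constant $C$ such that, for every path $\omega$,
$$G(\omega):=\sup\frac{\kappa_0(x_n,z_n)}{\kappa_0(x_0,z_0)}\le C\max_{x\in\mathsf X_0}M(x,\omega),$$
where the supremum is over all trajectories along $\omega$.

For example, let $\mathsf X=[0,\infty)$ and $m=x^p$ with $p>0$. Suppose that $\bar g=\max_ag$ exists and is increasing, concave, and strictly positive as a function of $x$. Its composition along $\omega$ satisfies $\bar g_\omega(x)\le\max\{1,x\}\bar g_\omega(1)$, and $\bar g_\omega(1)$ is bounded away from zero. Hence Assumption 2 holds with $\kappa_0=(1+x)^p$ and $\mathsf X_0=\{1\}$.

**Theorem 3.5.** *Under Assumption 1, for every $k$,*

$$
\lambda\le\lambda^F\le\rho_k\le\rho(A)\lambda. \tag{3.4}
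$$

*If Assumption 2 also holds, then $\rho_\infty=\lambda^F$. In that case, $T$ is a Perov contraction for some weight of some order if and only if $\lambda^F<1$.*

*Proof.* By induction, $(D^nm)(x,z)$ is at most the sum of $Q(\omega)M(x,\omega)$ over $\omega\in\mathsf W_n$ starting at $z$. This gives the first inequality. The second follows from Lemma 3.3 and (2.1). The third follows from (3.1) on letting $\tau\downarrow\lambda$.

Under Assumption 2, let $L=k^{-1}\log G$ on $\mathsf W_k$. Take $\omega\in\mathsf W_n$ with $n\ge k$. For each $i=0,\dots,k-1$, cut $\omega$ into an initial piece of length $i$, consecutive blocks of length $k$, and a final piece of length less than $k$. Let $G_i(\omega)$ be the product of $G$ over the blocks.

Since $G$ is submultiplicative, $G(\omega)\le C_kG_i(\omega)$ for each $i$. Every window of length $k$ is a block for exactly one $i$, so $e^{L[\omega]}$ is the geometric mean of the $G_i(\omega)$. Therefore
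$$C_k^{-1}G(\omega)\le e^{L[\omega]}\le\frac1k\sum_{i=0}^{k-1}G_i(\omega).$$
The left inequality shows that $L$ is a majorant, because $M(x,\omega)\le C\kappa_0(x,z_0)G(\omega)$.

Put $F_k=\sum_{\omega\in\mathsf W_k}Q(\omega)G(\omega)$. Summing the right inequality block by block gives
$$\sum_{\omega\in\mathsf W_n}Q(\omega)e^{L[\omega]}\le C_k'F_k^{n/k}.$$
Thus $\rho_k\le F_k^{1/k}$ by (2.1). Assumption 2 gives $\limsup_kF_k^{1/k}\le\lambda^F$. The last claim follows from Proposition 3.1. ∎

### 3.3 Discussion

For a given weight, $\rho(B_\kappa)<1$ is weaker than requiring the row sums of $B_\kappa$ to be below one, as [16] points out. Once the weight is optimized, however, the Perov condition is at least as strong as the Banach condition. There are two sources of loss. First, (1.1) chooses the action separately for each $z'$, which grants foresight. Second, (3.2) involves $J_k$ in place of $J_\infty$: a weight of order $k$ cannot distinguish a law from its Markov approximation of order $k$. Section 4 isolates the second effect.

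The factor $\rho(A)$ in (3.4) is attained for every $Q$. Let $\mathsf X=(0,\infty)$, $r=x$, and $\tau>0$. Let the action be a strictly positive probability vector $a$ on the successors of $z$, with $g=\tau xa(z')/Q(z,z')$. The agent is then betting on the next shock. We have $Dm=\tau m$ and $M(x,\omega)=\tau^nx/Q(\omega)$. Hence $\lambda=\tau$, while $\lambda^F=\rho_k=\tau\rho(A)$ for all $k$.

Assumption 2 cannot be dropped from Theorem 3.5. Let the shocks be fair coin tosses, let $\beta$ be constant, and fix a sequence $(\bar z_t)$ whose frequencies are those of the coin-tossing law $\nu$. There are no actions. A state $x\in\{0,1,\dots\}$ pays $2^x$ and moves to $x+1$ if $z'=\bar z_{x+1}$. Otherwise it moves to an absorbing state that pays $1$. Then $\lambda=\lambda^F=\beta$. But $(\nu,\log2)$ is attainable and $J_k(\nu)=\log\beta$, so (3.2) and (3.4) give $\rho_k=2\beta$ for all $k$.

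The closest recent work is that of Peng, Stachurski, and Yeh [12]. They replace the coefficient matrix with a nonlinear discount operator and include Perov contractions as a special case (their Example 2.2). Theorems 3.4 and 3.5 determine how large this special case is for additive programs. Weights with memory resemble the memory-based Lyapunov functions and graph lifts that Della Rossa and Jungers [3, 4] use for almost sure and worst-case stability of switched systems. Perfect-foresight bounds are familiar from information relaxation [1]. The block averaging in the proof of Theorem 3.5 is standard in the theory of subadditive pressure, whose variational principle [2] is analogous to the case $k=\infty$ of (3.2).

## 4 Application: optimal savings

Consider the Bellman equation studied in [16],
$$v(w,z)=\sup_{0\le c\le w}\Big\{u(c)+\sum_{z'}Q(z,z')\,v\big(R(z,z')(w-c)+y(z'),z'\big)\Big\},$$
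where $w\ge0$ is wealth, $c$ is consumption, $R$ is the gross return, and $y$ is income.

**Assumption 3.** The chain $P$ is irreducible and aperiodic, and $\beta$, $R$, and $y$ are strictly positive. The function $u:[0,\infty)\to\mathbb R$ is increasing, concave, and not identically zero.

Here $m(w)=\sup_{c\le w}|u(c)|$ is increasing, positive for $w>0$, and $O(1+w)$. Assumption 1 therefore holds, with the weight $1+w$. Define the growth exponent of utility by
$$p=\limsup_{w\to\infty}\frac{\log m(w)}{\log w}\in[0,1].$$
Since $m$ is monotone, the same upper limit is obtained along any geometric sequence tending to infinity. Put
$$\xi(z,z')=p\log R(z,z'),\qquad S(\omega)=\xi[\omega]=p\log R(\omega),\qquad\varphi(\theta)=\rho(Q_{\theta\xi}).$$
Thus $\varphi(\theta)$ is the spectral radius of the matrix with entries $P\beta R^{p\theta}$. Along a path, we write $S_t=S(z_0,\dots,z_t)$.

Let $P_\theta$ be the stochastic matrix obtained from $Q_{\theta\xi}$ as in the proof of Lemma 2.1. For fixed $\theta$ and $\omega\in\mathsf W_n$,

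$$
P_\theta(\omega)\asymp Q(\omega)e^{\theta S(\omega)}\varphi(\theta)^{-n},\quad\text{with equality for cycles}. \tag{4.1}
$$

The symbol $\asymp$ means that the ratio lies between two positive constants. We use the following standard facts [11, Ch. 4]. The function $\log\varphi$ is analytic and convex. Its derivative is the stationary mean of $\xi$ under $P_\theta$. Its second derivative is everywhere positive unless $\xi$ has the same average over all cycles.

The first step reduces the choice of a weight to inequalities on cycles.

**Proposition 4.1.** *Under Assumption 3, $\lambda=\lambda^F=\max\{\varphi(0),\varphi(1)\}$, and $\rho_k$ is the infimum of $\rho(Q_L)$ over all $L:\mathsf W_k\to\mathbb R$ such that*

$$
L^\circ[\omega]\ge\max\{0,S(\omega)\}\quad\text{for every cycle }\omega. \tag{4.2}
$$

*Proof.* Consuming nothing maximizes terminal wealth along all paths at once, so $\lambda=\lambda^F$. Under this plan,
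$$w_n=wR(\omega)+\sum_{t=1}^ny(z_t)R(z_t,\dots,z_n),\qquad M(w,\omega)=m(w_n).$$
For every $\delta>0$ we have $m(w)\le C_\delta(1+w)^{p+\delta}$. Hence, for every $\varepsilon>0$,

$$
M(w,\omega)\le C_{w,\varepsilon}\,e^{\varepsilon n}\max_{0\le t\le n}e^{S_n-S_t}. \tag{4.3}
$$

Replacing the maximum with a sum and using (4.1), we obtain
$$\sum_{\omega\in\mathsf W_n}Q(\omega)M(w,\omega)\le C'_{w,\varepsilon}e^{\varepsilon n}\sum_{t=0}^n\varphi(0)^t\varphi(1)^{n-t}.$$
Thus $\lambda^F\le\max\{\varphi(0),\varphi(1)\}$.

Since $w_n\ge\min y$ for $n\ge1$, we have $\lambda^F\ge\varphi(0)$. If $\varphi(1)>\varphi(0)$, then $p>0$, and $\bar\xi:=(\log\varphi)'(1)>0$ by convexity. Take $0<\varepsilon<\bar\xi$ and $w=1$. The paths with $|S_n/n-\bar\xi|\le\varepsilon$ have $P_1$-probability tending to one. Restricting the sum to these paths and using (4.1), we get, for large $n$,
$$\sum_{\omega\in\mathsf W_n}Q(\omega)M(1,\omega)\ge C^{-1}\varphi(1)^ne^{-n(\bar\xi+\varepsilon)}\,m\big(e^{n(\bar\xi-\varepsilon)/p}\big).$$
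Hence $\lambda^F\ge\varphi(1)e^{-2\varepsilon}$, which proves the first claim.

Let $L$ be a majorant, and repeat a cycle $\omega$ a total of $j$ times from $w=1$. Then
$$m\big(\max\{\min y,R(\omega)^j\}\big)\le Ce^{jL^\circ[\omega]}.$$
Letting $j\to\infty$ gives (4.2).

Conversely, suppose (4.2) holds. Every path can be completed to a cycle in a bounded number of steps, so $L[\omega]\ge\max\{0,S(\omega)\}-C$ for all paths. Apply this to $(z_0,\dots,z_t)$ and $(z_t,\dots,z_n)$ to obtain $L[\omega]\ge S_n-S_t-C'$ for every $t$. By (4.3), $L+\varepsilon$ is a majorant for each $\varepsilon>0$. Since $\rho(Q_{L+\varepsilon})=e^\varepsilon\rho(Q_L)$, Lemma 3.3 completes the proof. ∎

For $p=1$, the condition $\lambda<1$ is the pair of spectral conditions used by Ma, Stachurski, and Toda [10]. The next theorem shows how closely a single Perov matrix can reproduce such a pair.

**Theorem 4.2.** *Under Assumption 3, the following hold.*

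1. *(i) If $S\ge0$ on all cycles, or $S\le0$ on all cycles, then $\rho_k=\lambda$ for every $k$.*
2. *(ii) If $S$ takes both signs on cycles, then $\rho_k>\lambda$ for every finite $k$, and $\rho_k\downarrow\lambda$.*
3. *(iii) In case (ii), suppose also that $\varphi(0)\ne\varphi(1)$. Then*

$$
\rho_k-\lambda\asymp k^{-3/2}q^k,\qquad q:=\frac{\min_{\theta\in\mathbb R}\varphi(\theta)}{\max\{\varphi(0),\varphi(1)\}}\in(0,1). \tag{4.4}
$$

The proof needs two random walk estimates. Write $s^+=\max\{s,0\}$ and $s^-=\max\{-s,0\}$, and define
$$a_n=\sum_{\text{cycles }\omega\in\mathsf W_n}P_1(\omega)S(\omega)^-,\qquad b_n=\max_z\Pr(S_1<0,\dots,S_n<0\mid z_0=z),$$
where the probability refers to the chain $P_1$. Estimates of the following type are known for conditioned random walks [6, 7]. I include a proof that needs no nonlattice condition. Its use of rotations goes back to Dvoretzky and Motzkin [5], Kac [8], and Spitzer [15].

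**Lemma 4.3.** *Let $Q$ be any primitive nonnegative matrix and $\xi$ any real function on $\mathsf W_1$. Suppose that $\varphi(0)\le\varphi(1)$ and that $S$ takes both signs on cycles. Then $0<q<1$, $a_n\asymp n^{-1/2}q^n$ for large $n$, and $b_n=O(n^{-3/2}q^n)$.*

*Proof.* For a cycle of length $n$, we have $\varphi(\theta)^n\ge Q(\omega)e^{\theta S(\omega)}$. Hence $\varphi(\theta)\to\infty$ as $|\theta|\to\infty$. Since $\log\varphi$ is strictly convex and $\varphi(0)\le\varphi(1)$, it has a unique minimizer $\theta_*<1$, and $0<q<1$. By (4.1),

$$
a_n=q^n\sum_z\mathrm E^*_z\big[S_n^-e^{(1-\theta_*)S_n};\,z_n=z\big], \tag{4.5}
$$

where $\mathrm E_z^*$ refers to the chain $P_{\theta_*}$ started at $z$. Put $\sigma^2=(\log\varphi)''(\theta_*)>0$.

The function $\chi_n(t)=\mathrm E_z^*[e^{itS_n};z_n=z]$ is a diagonal entry of the $n$th power of the matrix with entries $P_{\theta_*}e^{it\xi}$. Perturbing the simple dominant eigenvalue of $P_{\theta_*}$, we find $\varepsilon>0$ and $\vartheta<1$ such that, uniformly for $|t|\le\varepsilon$,
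$$\chi_n(t)=\pi(t)\exp\{n(-\sigma^2t^2/2+O(|t|^3))\}+O(\vartheta^n).$$
Here $\pi$ is continuous and $\pi(0)>0$. We take $\varepsilon$ so small that the exponential has modulus at most $e^{-n\sigma^2t^2/4}$.

Let $f$ be continuous and integrable, with Fourier transform $\hat f$ supported in $[-\varepsilon,\varepsilon]$. Fourier inversion gives
$$\mathrm E_z^*[f(S_n-x);z_n=z]=\frac1{2\pi}\int\hat f(t)e^{-itx}\chi_n(t)\,dt.$$
This is $O(n^{-1/2})$ uniformly in $x$. For fixed $x$, rescaling $t$ and using dominated convergence shows that $\sqrt n$ times this expression converges to a positive multiple of $\int f$.

Both
$$f_0(s)=\Big(\frac{\sin(\varepsilon s/4)}{\varepsilon s/4}\Big)^4\quad\text{and}\quad f_1(s)=\Big(1-\frac{s^2}{\Delta^2}\Big)f_0(s)$$
are such functions. Since $f_0\ge0$ and $f_0(0)=1$, the event $\{S_n\in[x,x+1],\,z_n=z\}$ has probability $O(n^{-1/2})$ uniformly in $x$. Summing over unit intervals in (4.5) gives the upper bound on $a_n$.

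For large $\Delta$, we have $\int f_1>0$ and $f_1\le1_{[-\Delta,\Delta]}$. Taking $x=-\Delta-1$, the event $\{S_n\in[-2\Delta-1,-1],\,z_n=z\}$ has probability at least $C^{-1}n^{-1/2}$ for large $n$. This gives the lower bound on $a_n$.

To bound $b_n$, take a cycle of length $\ell$ with $S<0$. Rotate it to start at the last maximizer of $S_0,\dots,S_{\ell-1}$, and call the starting state $z^*$. When this cycle is repeated, all nonempty partial sums are negative and they tend to $-\infty$. They are therefore at most $-\delta$ for some $\delta>0$. Call a cycle *good* if all its nonempty partial sums are at most $-\delta$.

By primitivity, any two states are joined by a connecting path of a fixed length $\ell_0$. Let $\omega^0$ be a repetition of the rotated cycle with $S(\omega^0)\le-\delta-2\ell_0\max|\xi|$. Given $\omega\in\mathsf W_n$ with $S_1,\dots,S_n<0$, join $\omega^0$, a connecting path, $\omega$, and a connecting path back to $z^*$. The result is a good cycle of length $N=n+N_0$, with $N_0$ fixed. This map is injective and reduces $P_1(\omega)$ by at most a constant factor.

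At most $S(\omega)^-/\delta$ of the $N$ rotations of any cycle $\omega$ are good. Indeed, the starting dates of the good rotations cut the cycle into pieces, each with sum at most $-\delta$. Since $P_1$ is invariant under rotation,
$$b_n\le C\sum_{\text{good }\omega\in\mathsf W_N}P_1(\omega)\le\frac{Ca_N}{\delta N}=O(n^{-3/2}q^n).\qquad∎$$

*Proof of Theorem 4.2.* In case (i), either $L=\xi$ or $L=0$ satisfies (4.2) with $k=1$. Thus $\rho_1\le\lambda$, and (3.4) gives equality for every $k$.

Now let $S$ take both signs on cycles. The minimization problem in Proposition 4.1 is unchanged if $(Q,\xi,L)$ is replaced with $(Q_\xi,-\xi,L-\xi)$, where $\xi$ is evaluated on the last transition of a window. This replacement turns $\varphi(\theta)$ into $\varphi(1-\theta)$. We may therefore assume $\varphi(0)\le\varphi(1)=\lambda$.

*Step 1: a lower bound for every weight.* Let $L$ satisfy (4.2). On the graph with vertices $\mathsf W_{k-1}$ and edges $\mathsf W_k$, the edge lengths $L-\xi$ have no negative cycle. Let $f$ be the shortest distance from a fixed vertex. Then
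$$\psi:=L-\xi+f(\eta)-f(\eta')\ge0$$
on each edge from $\eta$ to $\eta'$. Let $\mu\in\mathcal M$ be the stationary chain with transition matrix $P_1$, and let $\mu_{\min}>0$ be its smallest one-state probability. Since $J_k(\mu)+\mathrm E_\mu\xi=\log\lambda$, Lemma 2.1 gives
$$\log\rho(Q_L)\ge\log\lambda+\mathrm E_\mu\psi.$$

The windows of a cycle $\omega$ of length $k$ are exactly its $k$ rotations. The sum of $\psi$ over them is $L^\circ[\omega]-S(\omega)$, which is at least $S(\omega)^-$ by (4.2). Discarding the elements of $\mathsf W_k$ that are not cycles and averaging over rotations, we get
$$\mathrm E_\mu\psi\ge\mu_{\min}\sum_{\text{cycles }\omega\in\mathsf W_k}P_1(\omega)\psi(\omega)\ge\mu_{\min}\frac{a_k}{k}.$$
Therefore

$$
\log(\rho_k/\lambda)\ge\mu_{\min}\,a_k/k. \tag{4.6}
$$

By Lemma 4.3, the right side is positive for large $k$. Since $\rho_k$ is decreasing, $\rho_k>\lambda$ for every $k$, and the lower bound in (4.4) follows.

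*Step 2: a nearly optimal choice.* Define

$$
L(z_0,\dots,z_k)=\big(S_k-\max\{S_0,\dots,S_{k-1}\}\big)^+. \tag{4.7}
$$

Along a path of length $n\ge k$, put
$$H_t=\max\{S_{t-k+1},\dots,S_t\}\quad(k-1\le t\le n),\qquad\psi_s=(S_s-H_{s+k})^+\quad(0\le s\le n-k).$$
Computing $\max\{S_{t-k},\dots,S_t\}$ in two ways gives

$$
H_{t-1}+L(z_{t-k},\dots,z_t)=H_t+\psi_{t-k}. \tag{4.8}
$$

Summing over $t$ yields $L[\omega]=S_n+\sum_s\psi_s+O(1)$, where the error is bounded for fixed $k$. Since $L\ge0$ and $\psi_s\ge0$, applying this identity to repeated cycles proves (4.2). By (2.1) and (4.1),

$$
\frac{\rho_k}{\lambda}\le\frac{\rho(Q_L)}{\lambda}=\lim_{n\to\infty}\Big(\max_z\mathrm E_z\exp\sum_{s=0}^{n-k}\psi_s\Big)^{1/n}, \tag{4.9}
$$

where $\mathrm E_z$ refers to the chain $P_1$ started at $z$.

*Step 3: the exponential moment.* Call $s$ a *peak* if $\psi_s>0$. Put $K=\max|\xi|$. A peak satisfies $\psi_s\le K$, and $\psi_s\le S_s-S_{s'}$ whenever $s<s'\le s+k$. Divide the peaks into maximal groups in which successive peaks are at most $k$ apart. If a group begins at $i$ and ends at $j$, its total contribution to $\sum_s\psi_s$ is at most $S_i-S_j+K$. Hence

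$$
\exp\sum_s\psi_s\le\sum\prod_lY(i_l,j_l),\qquad Y(i,j):=e^{K+S_i-S_j}1\{j\text{ is a peak}\}. \tag{4.10}
$$

The sum on the right runs over all families of dates in $[0,n-k]$ with $i_l\le j_l$ and $j_l+k<i_{l+1}$, including the empty family.

Put $\alpha=\varphi(0)/\varphi(1)\le1$. By (4.1), $\mathrm E_ze^{-S_t}\le C\alpha^t$. The variable $Y(i,j)$ depends only on $z_i,\dots,z_{j+k}$, and the Markov property gives
$$\mathrm E_z[Y(i,j)\mid z_0,\dots,z_i]\le C_1\alpha^{j-i}b_k,$$
with $C_1$ independent of $k$. The intervals $[i_l,j_l+k]$ in a family are disjoint, so these bounds multiply.

Fix $\tau\ge1$ with $\tau>\alpha$. Since $\sum_l(j_l-i_l)\le n$, we have $\prod_l\alpha^{j_l-i_l}\le\tau^n\prod_l(\alpha/\tau)^{j_l-i_l}$. Now sum in (4.10) over all sets of starting dates and all nonnegative lengths, ignoring the other restrictions. We obtain
$$\mathrm E_z\exp\sum_s\psi_s\le\tau^n\Big(1+\frac{C_1b_k}{1-\alpha/\tau}\Big)^n.$$
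By (4.9),

$$
\frac{\rho_k}{\lambda}\le\tau\Big(1+\frac{C_1b_k}{1-\alpha/\tau}\Big). \tag{4.11}
$$

Letting $k\to\infty$ and then $\tau\downarrow1$ completes (ii). If $\alpha<1$, take $\tau=1$. Lemma 4.3 then gives the upper bound in (4.4). ∎

*Remark.* I have not determined the exact order in the borderline case $\varphi(0)=\varphi(1)$ of (ii). There, (4.6) and (4.11) with $\tau=1+k^{-3/4}q^{k/2}$ place the gap between constant multiples of $k^{-3/2}q^k$ and $k^{-3/4}q^{k/2}$.

*Remark.* For $u(c)=c^p/p$ with $0<p\le1$, the choice (4.7) comes from an explicit weight. Let
$$d_t=\max_{0\le j<k}\frac1{R(z_{t-j},\dots,z_t)}=e^{(H_t-S_t)/p},$$
the ratio of the asset's highest cumulative value over the last $k$ dates to its current value. Take $\kappa=(d_tw+b)^p$. By (4.8), $R(z_{t-1},z_t)d_t/d_{t-1}\le e^{L/p}$, so $\Lambda_\kappa\le e^L+o(1)$ as $b\to\infty$. For $k=1$, this is the weight $(w+b)^p$ of [16], with the matrix $P\beta\max\{1,R^p\}$.

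*Remark.* Let shocks be independent, let $\beta$ be constant, and let $R^p$ equal $2$ or $1/2$ with equal probability according to the new shock. Then $\lambda=1.25\beta$, whereas the matrix of [16] has spectral radius $1.5\beta$. For $k=1$, (4.2) forces the diagonal entries of $e^L$ to be at least $2$ and $1$, and the product of its off-diagonal entries to be at least $1$. These bounds can be met simultaneously, so
$$\rho_1=\frac\beta2\,\rho\begin{pmatrix}2&1\\1&1\end{pmatrix}=\frac{3+\sqrt5}{4}\beta\approx1.309\beta.$$
With longer memory, the remaining gap has order $k^{-3/2}(4/5)^k$.

*Remark.* In case (iii), multiply $\beta$ by a constant so that $\lambda=1-\varepsilon$. This changes neither $q$ nor $\rho_k/\lambda$. A weight of order one makes $T$ a Banach contraction for every $\varepsilon\in(0,1)$. By (4.4), the least order of a weight that makes it a Perov contraction is
$$\frac{\log(1/\varepsilon)-\frac32\log\log(1/\varepsilon)}{\log(1/q)}+O(1)\qquad(\varepsilon\downarrow0).$$

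*Remark.* With portfolio choice, memory need not close the gap. Let $u(c)=2\sqrt c$, $\beta=0.95$, and $y>0$. The agent divides savings, without short sales, between a bond returning $1.02$ and a stock returning $1.3$ or $0.9$, independently over time and with equal probability. For $\kappa=\sqrt{w+b}$ with $b\ge10\max y$, Jensen's inequality gives
$$D\kappa\le0.95\sqrt{1.1}\,\kappa<0.997\kappa,$$
so $T$ is a Banach contraction. However, $M$ is the same as for a single asset returning $1.3$ or $1.02$. By Lemma 3.3 and Theorem 4.2(i),
$$\rho_k=0.95\cdot\frac{\sqrt{1.3}+\sqrt{1.02}}2>1.02\quad\text{for every }k.$$
No weight of any order makes this Bellman operator a Perov contraction.
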